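# The Echo of Delayed Gradient Averaging: Nearly Tight Convex Rates with Per-Step Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Delayed Gradient Averaging (DGA) hides a latency of $D$ steps by letting each client apply its own gradients and later swap them for the average. We determine how far its guarantee can be improved when clients communicate at every step and share one convex $L$-smooth loss and one unbiased oracle with variance bound $\sigma^2>0$. For $N\ge2$ clients, initial distance $B$, $T\ge D^3$ steps and any constant stepsize $\eta\le1/(2L)$, the error is at most of order
$$\frac{B^2}{\eta T}+\frac{LB^2D}{T}+\eta\sigma^2\Big(\frac1N+\eta LD+(\eta LD)^2\Big).$$
Whenever this is below the trivial level $LB^2$, we prove a matching lower bound, up to a cubed logarithm in the second term. In the worst case, therefore, tuned DGA gains at most this logarithmic factor over the guarantee of uncorrected delayed SGD, and it can be nearly $D$ times worse than FedAvg at equal wall-clock time. The hard instances are high-dimensional, use state-dependent noise, and depend on $\eta$ and $T$.

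## 1 Introduction

Federated clients often spend longer waiting for a message than computing a gradient. FedAvg [2] amortizes this wait over many local steps. DGA, proposed by Zhu, Lin, Lu, Lin and Han [1], removes it: clients keep computing, and a correction replaces their old gradients by the average once it arrives. Zhu et al. prove that DGA has the same leading convergence term as FedAvg. They also report that it is more accurate than applying stale gradients without correction.

Their proof follows an early analysis of FedAvg [3]. With $K$ local steps per message and gradients bounded by $G$, it bounds the squared client drift by $4\eta^2(K+D)^2G^2$. For FedAvg with identical convex clients, the corresponding bound has been improved to $O(\eta^2K\sigma^2)$, with stepsizes as large as $\Theta(1/L)$ [4, 5]. This improvement is what allows local steps to beat minibatching. One would expect the same for DGA, with $K+D$ in place of $K$.

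In this paper, we show that this expectation fails, and we find the correct bound. The correction makes disagreement between clients return every $D$ steps, and this echo can persist for order $D^3$ steps. We study $K=1$, the most favorable case of the bound in [1], with identical smooth convex clients, constant stepsizes and $T\ge D^3$. Our contributions are:

- We prove an upper bound that needs no bounded gradients and allows $\eta=1/(2L)$ at every delay.
- We show that no stepsize $\eta\le1/L$ avoids an error of order $LB^2D/T$, up to a cubed logarithm. Polynomially small noise is enough to trigger it.
- We show that the worst-case noise term contains a factor $(\eta LD)^2$. At $\eta=1/(2L)$, this term is of order $D^2$ times that of a client training alone.

## 2 The Cost of Delayed Gradient Averaging

### 2.1 Problem Setting, Preliminaries and Related Works

There are $N\ge2$ clients, all starting at $w_0$. A gradient takes one unit of time and a message takes $D\ge1$ units. Let $g_t^i$ be the stochastic gradient of client $i$ at $w_t^i$. A bar denotes the average over clients, and gradients at negative times are zero. Algorithm 1 of [1] with $K=1$ is
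$$w_{t+1}^i=w_t^i-\eta\,(g_t^i-g_{t-D}^i+\bar g_{t-D}).\tag{1}$$
Equivalently,
$$w_t^i=w_0-\eta\sum_{u<t-D}\bar g_u-\eta\sum_{u=t-D}^{t-1}g_u^i.\tag{2}$$
In particular $\bar w_{t+1}=\bar w_t-\eta\bar g_t$, which is Lemma 2.1 of [1].

**FedAvg and delayed SGD** The convex rate of FedAvg was bounded in [4, 5] and shown to be tight by Glasgow, Yuan and Ma [6]. See [7] for recent refinements. Delayed SGD, which applies stale gradients without correction, was analyzed sharply for quadratics in [8] and for general smooth losses in [9].

**Overlapping methods** The closest earlier results are the non-convex upper bounds for DGA [1], CoCoD-SGD [10], OLDSGD [11] and LOSCAR-SGD [12]. Those in [1, 12] assume bounded gradients. Those in [11, 12] require a stepsize inversely proportional to the length of a round, which includes the delay. We know of no earlier lower bound specific to DGA.

**Borrowed tools** Our upper bound uses virtual iterates, as in [9]. It also uses an energy that counts messages in transit, a classical device in the control of delayed systems [13]. Our lower bounds draw on convex interpolation [14], on the physical idea that state-dependent noise can create a force [15], and on storing information in the iterate [16].

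### 2.2 A step-by-step walk through the echo

This subsection gives intuition only. Take the loss $\lambda y^2/2$ with $\lambda\approx L$, and put $a=\eta\lambda$ and $A=aD$. Without noise, a client's deviation from the average obeys
$$e_{t+1}=(1-a)e_t+a\,e_{t-D}.$$
The correction gives back what the local step removed $D$ steps earlier. When $A\gg1$, an oscillation with period close to $D$ survives for about $A^2D$ steps. On a quadratic loss this does not affect the average model. On a general convex loss it does, in three steps.

1. **Descent can feed the echo.** As the clients descend, changing curvature can amplify a tiny disagreement until their gradients differ by about $H=B/(\eta D)$. Each client then has loss $H^2/L$ for $A^2D$ steps, for a total of $LB^2D$.
2. **Noise can feed the echo.** A small ripple in the loss turns unbiased noise into a periodic force of size $\sigma\sqrt{\eta L}$. Resonance multiplies this by $\eta D$, giving a loss of $\eta^3L^2D^2\sigma^2$.
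3. **The echo moves the average.** While every client has high loss, a further coordinate can drift far from its optimum without changing the gradients the clients see.

### 2.3 Theoretical Analysis

**Assumption 1** (Smoothness and convexity). *All clients have the same convex $L$-smooth loss $f:\mathbb R^d\to\mathbb R$. It has a minimizer $w^*$ with $\|w_0-w^*\|\le B$.*

**Assumption 2** (Shared oracle). *A query at $w$ returns a fresh sample whose law depends only on $w$, with mean $\nabla f(w)$ and variance at most $\sigma^2$.*

Let $\hat w_T=\frac1T\sum_{t=0}^{T-1}\bar w_t$. Define $\mathcal E(\eta)$ as the supremum of $\mathbb Ef(\hat w_T)-f^*$ over all such instances, in all dimensions. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

The lower bounds have two common ingredients. The first locates the frequency of the echo.

**Lemma 2.1** (Resonance). *Let $0<a\le1$ and $A=aD\ge10$. There is an $\omega$ with $2\pi-10/A\le\omega D\le2\pi$ such that $S=a\sum_{j=1}^De^{-\mathrm i\omega j}$ satisfies $|S|=1$ and $|1+S|\le5/A$.*

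The second converts loss at the clients into loss at the output. Call an unbiased oracle *scheduled* if its law may also depend on the time $t$ and, for $t>D$, on the client.

**Lemma 2.2** (Transfer). *Let $\eta\le1/L$. Run DGA on a convex $(L/8)$-smooth $f$ with $f^*=0$ and $\|w_0-w^*\|\le B/2$, using a scheduled oracle of variance at most $\sigma^2/2$. Suppose that, with probability at least $1/2$, $f(w_t^i)\ge\varepsilon$ for all clients $i$ and all times $t\in I$.*

*(a) If $I=[T/4,T]$ and $\eta LT\ge800$, then $\mathcal E(\eta)\ge c\min\{\varepsilon,LB^2\}$.*

*(b) If $I=[0,\tau]$ for an integer $\tau\le T/2$, with $\eta L\tau\ge800$ and $\varepsilon\le LB^2/8$, then $\mathcal E(\eta)\ge c\,\varepsilon\tau/T$.*

We can now state the main result.

**Theorem 2.3.** *Consider DGA (1) under Assumptions 1 and 2, with $\sigma>0$. Put*
$$\ell=\log\big(ND(2+LB/\sigma)\big),\qquad \mathcal N(\eta)=\eta\sigma^2\Big(\frac1N+\eta LD+(\eta LD)^2\Big).$$

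*(i) If $\eta\le1/(2L)$ and $T\ge D$, then*
$$\mathcal E(\eta)\le C\Big(\frac{B^2}{\eta T}+\frac{LB^2D}{T}+\mathcal N(\eta)\Big).$$

*(ii) If $\eta\le1/L$ and $T\ge\eta^2L^2D^3$, then*
$$\mathcal E(\eta)\ge c\min\Big\{LB^2,\ \frac{B^2}{\eta T}+\frac{LB^2D}{\ell^3T}+\mathcal N(\eta)\Big\}.$$
*The bound in (ii) also holds for the last average $\bar w_T$, which is the output used in [1].*

The proofs are in Appendix A. Balancing the terms gives the tuned rate.

**Corollary 2.3.1.** *In the setting of Theorem 2.3, let $T\ge D^3$ and*
$$\mathcal R=\frac{\sigma B}{\sqrt{NT}}+\frac{(L\sigma^2B^4D)^{1/3}}{T^{2/3}}.$$
*Then*
$$c\min\Big\{LB^2,\ \frac{LB^2D}{\ell^3T}+\mathcal R\Big\}\le\inf_{0<\eta\le1/L}\mathcal E(\eta)\le C\Big(\frac{LB^2D}{T}+\mathcal R\Big).$$

For $K=1$, the condition $T\ge D^3$ follows from the condition $N(K+D)\le T^{1/3}$ used in [1]. The hypothesis $\sigma>0$ is necessary, since identical noiseless clients simply run gradient descent.

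**Comparison with delayed SGD** Tuned delayed SGD has error $O(LB^2D/T+\sigma B/\sqrt{NT})$ on this class [9]. By Corollary 2.3.1, the gradient correction improves this guarantee by at most a factor $O(\ell^3)$, whenever the guarantee is nontrivial. It also adds the second term of $\mathcal R$.

**Comparison with FedAvg** FedAvg with $K=D$ waits half the time, so it completes about $T/(2D)$ rounds in time $T$. By [5, Theorem 2], its tuned error is $O(LB^2/T+\mathcal R)$. Thus DGA has, up to $\ell^3$, the worse of the two baseline guarantees. For $\sigma=LB/\sqrt{DT}$ and $T\ge D^3$, its worst-case error exceeds that of FedAvg by a factor $\Omega(D/\log^3(NT))$.

**Comparison with the original analysis** The theorem of [1] is not contradicted, and the leading $1/\sqrt{NT}$ term is unchanged. Its drift bound corresponds to a loss of order $L\eta^2G^2D^2$. Theorem 2.3 shows that the best replacement in terms of the variance is $L\eta^2\sigma^2D(1+\eta LD)$. At $\eta=\Theta(1/L)$, the factor $D^2$ remains. In contrast, a client training alone has error at most $B^2/(2\eta T)+\eta\sigma^2/2$.

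## 3 Conclusion

We have determined the worst-case error of DGA with $K=1$ and $T\ge D^3$ on identical smooth convex clients, up to a factor $\ell^3$ in one term. The lower bounds use the full freedom of Assumption 2, and the instance depends on all the parameters, including $\eta$ and $T$. We do not claim that they describe typical training. Additive noise, $K>1$, varying stepsizes, momentum and the exact power of $\ell$ are not settled here.

## A Supplementary material

We stack the clients' vectors and use the inner product $\langle x,y\rangle=\frac1N\sum_i\langle x^i,y^i\rangle$. Let $P$ be the orthogonal projection that subtracts the client average. The function $F(w)=\frac1N\sum_if(w^i)-f^*$ is nonnegative, convex and $L$-smooth. Write
$$v_t=\nabla F(w_t),\qquad \xi_t=g_t-v_t,\qquad h_t=Pv_t,\qquad e_t=Pw_t,$$
all of which are zero at negative times. By (2),
$$e_t=-\eta\sum_{j=1}^D(h_{t-j}+P\xi_{t-j}).\tag{3}$$

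### A.1 The upper bound

**An energy inequality** Let $\eta\le1/(2L)$. Set $\nu_t=0$ for $t\le0$ and $\nu_{t+1}=(1-\eta L)\nu_t+\eta\xi_t$. The $\xi_t$ are martingale differences, so
$$\mathbb E\|\nu_t\|^2\le\frac{\eta\sigma^2}{L},\qquad \sum_{t<T}\mathbb E\|\nu_t\|^2\le\frac\eta L\sum_{t<T}\mathbb E\|\xi_t\|^2.\tag{4}$$
Define $x_t=w_t+\nu_t-P\nu_{t-D}$ and $q_t=v_t+L\nu_t$. Since $\eta g_t=\eta q_t+\nu_{t+1}-\nu_t$,
$$\Delta_t:=x_{t+1}-x_t=-\eta(q_t-Pq_{t-D}).$$
The error $b_t=q_t-\nabla F(x_t)$ satisfies $\|b_t\|\le L(2\|\nu_t\|+\|\nu_{t-D}\|)$.

**Lemma A.1.** *The energy $V_t=F(x_t)+\frac\eta2\sum_{j=1}^D\|Pq_{t-j}\|^2$ satisfies*
$$V_{t+1}\le V_t-\frac{\|\Delta_t\|^2}{8\eta}+2\eta\|b_t\|^2.\tag{5}$$
*If $w_0=w^*$, then, also for scheduled oracles,*
$$\sum_{t<T}\mathbb E\|v_t-Pv_{t-D}\|^2\le C\eta L\sum_{t<T}\mathbb E\|\xi_t\|^2.\tag{6}$$

*Proof.* Splitting $q_t$ into its average and centered parts gives
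$$\langle q_t,\Delta_t\rangle+\tfrac\eta2\big(\|Pq_t\|^2-\|Pq_{t-D}\|^2\big)=-\eta\|\bar q_t\|^2-\tfrac\eta2\|Pq_t-Pq_{t-D}\|^2\le-\frac{\|\Delta_t\|^2}{2\eta}.$$
By smoothness, $V_{t+1}-V_t\le-\|\Delta_t\|^2/(4\eta)-\langle b_t,\Delta_t\rangle$. Young's inequality gives (5).

If $w_0=w^*$, then $V_0=0$, so $\sum_{t<T}\|\Delta_t\|^2\le144\eta^2L^2\sum_{t<T}\|\nu_t\|^2$. Now (6) follows from (4) and the identity $v_t-Pv_{t-D}=-\Delta_t/\eta-L(\nu_t-P\nu_{t-D})$. □

*Proof of Theorem 2.3(i).* Smoothness and convexity give
$$\langle\bar v_t,\bar w_t-w^*\rangle+\langle h_t,e_t\rangle\ge F(w_t)+\frac{\|\bar v_t\|^2+\|h_t\|^2}{2L}.$$
Expand $\mathbb E\|\bar w_{t+1}-w^*\|^2$, insert this inequality and telescope:
$$\sum_{t<T}\mathbb EF(w_t)\le\frac{B^2}{2\eta}+\frac{T\eta\sigma^2}{2N}+R,\qquad R=\sum_{t<T}\mathbb E\Big[\langle h_t,e_t\rangle-\frac{\|h_t\|^2}{2L}\Big].\tag{7}$$
By Jensen's inequality, it remains to bound $R/T$.

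*Case $\eta LD\le1/2$.* We have $\|h_t\|\le L\|e_t\|$. By (3) and induction, $(\mathbb E\|e_t\|^2)^{1/2}\le2\eta\sigma\sqrt D$. Each summand of $R$ is at most $\frac L2\mathbb E\|e_t\|^2\le2L\eta^2D\sigma^2$, as required.

*Case $\eta LD>1/2$.* We first find an early time at which the energy is small. During the first $D$ steps each client runs plain SGD. The computation leading to (7), applied to each client alone, gives a deterministic $t_0<D$ with
$$\mathbb EF(w_{t_0})\le\frac{B^2}{2\eta D}+\frac{\eta\sigma^2}2.$$
Cocoercivity of $\nabla f$, averaged over pairs of clients, gives $\langle h_t,e_t\rangle\ge\|h_t\|^2/L$. Hence, for $t<D$,
$$\mathbb E\|e_{t+1}\|^2\le\mathbb E\|e_t\|^2-\tfrac\eta L\mathbb E\|h_t\|^2+\eta^2\sigma^2.$$
Thus $\sum_{t<D}\mathbb E\|h_t\|^2\le\eta LD\sigma^2$, and by (4), $\sum_{t<D}\mathbb E\|Pq_t\|^2\le4\eta LD\sigma^2$. Using $F(x)\le2F(w)+L\|x-w\|^2$, we obtain
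$$\mathbb EV_{t_0}\le\frac{B^2}{\eta D}+6\eta^2LD\sigma^2.$$
Sum (5) from $t_0$, using $\mathbb E\|b_t\|^2\le9\eta L\sigma^2$. For $t<t_0$, use $P\Delta_t=-\eta Pq_t$. Since $T\ge D$,
$$\sum_{t<T}\mathbb E\|P\Delta_t\|^2\le\frac{8B^2}D+C\eta^3LT\sigma^2.\tag{8}$$

Next, partition $\{0,\dots,T-1\}$ into at most $2T/D$ windows $I_u=[u-D,u-1]\cap[0,\infty)$, with $u=T,T-D,\dots$. By (3),
$$\mathbb E\sum_{t\in I_u}\langle h_t,e_u\rangle=\mathbb E\Big[-\frac{\|e_u\|^2}\eta-\Big\langle\sum_{t\in I_u}P\xi_t,e_u\Big\rangle\Big]\le\frac{\eta D\sigma^2}4.$$
For $t\in I_u$, the identity $e_t=Px_t-P(\nu_t-\nu_{t-D})$ and (4) give
$$\mathbb E\Big[\langle h_t,e_t-e_u\rangle-\frac{\|h_t\|^2}{2L}\Big]\le\frac L2\mathbb E\|e_t-e_u\|^2\le LD\sum_{j\in I_u}\mathbb E\|P\Delta_j\|^2+16\eta\sigma^2.$$
Summing and applying (8) yields $R\le8LB^2D+CT(\eta^3L^2D^2\sigma^2+\eta\sigma^2)$. Finally, $\eta\sigma^2\le2\eta^2LD\sigma^2$ in this case. □

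### A.2 The two ingredients

*Proof of Lemma 2.1.* We have $S=ae^{-\mathrm i\omega(D+1)/2}\sin(\omega D/2)/\sin(\omega/2)$. The intermediate value theorem gives $\omega\in(\pi/D,2\pi/D)$ with $a\sin(\omega D/2)=\sin(\omega/2)$. Put $\theta=\pi-\omega D/2\in(0,\pi/2)$. Then $\sin\theta=\sin(\omega/2)/a$, so
$$\omega/2\le\theta\le\pi^2/(2A)\le5/A.$$
Since $S=-e^{\mathrm i(\theta-\omega/2)}$, the claims follow. □

*Proof of Lemma 2.2.* Let $\lambda=L/8$. We first build a scheduled instance with large output error, and then remove the schedule.

**Adding a coordinate** Let $Q:\mathbb R\to[0,\infty)$ be convex and $\lambda$-smooth, vanishing exactly on $z\le0$. For $s>0$, define the convex function
$$f^+(w,z)=\max_{0\le\theta\le1}\big\{\theta f(w)+(1-\theta^2)Q(z)\big\}-sz.$$
A maximizer is $\theta=\min\{1,f/(2Q)\}$, with $\theta=1$ for $z\le0$. It gives the subgradient
$$\big(\theta\nabla f,\ (1-\theta^2)Q'-s\big).\tag{9}$$
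This field is continuous, including at $z=0$, because $Q'(0)=0$ and $\nabla f=0$ wherever $f=0$. It is therefore the gradient.

Where $\theta<1$, we have $\|\nabla f\|^2\le2\lambda f\le4\lambda Q$ and $Q'^2\le2\lambda Q$. Hence $\|\nabla\theta\|^2\le3\lambda/Q$ and $\|(\nabla f,-2\theta Q')\|^2\le12\lambda Q$. The variation of $\theta$ thus adds at most $6\lambda$ to the Lipschitz constant of (9), so $f^+$ is $7\lambda$-smooth.

Also $f^+(w,z)\ge Q(z)-sz$, with equality at $w=w^*$. In both cases below, $(w^*,s/\lambda)$ is a minimizer.

Use the given noise in $w$ and no noise in $z$. As long as $f(w_t^i)\ge2Q(z_t)$ for all $i$, the gradient is $(\nabla f,-s)$. The $w$-coordinates then follow the given run, and every client has $z_t=z_0+\eta st$. We work on the event in the hypothesis.

(a) We may assume $\varepsilon\le\lambda B^2$. Take
$$Q(z)=\tfrac\lambda2\max\{z,0\}^2,\qquad Z=\sqrt{\varepsilon/\lambda},\qquad s=\frac Z{\eta T},\qquad z_0=-\frac Z4.$$
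Then $s/\lambda\le Z/100$, so the initial distance is at most $B$. Along $z_t=Z(t/T-1/4)$, the value $2Q(z_t)$ is zero before $T/4$ and at most $\varepsilon$ afterwards. So $z_t$ follows this line up to time $T$. Both outputs have $z\ge Z/5$, and their excess loss is at least $\frac\lambda2(z-s/\lambda)^2\ge c\varepsilon$.

(b) Take
$$z_0=0,\qquad s=\sqrt{\frac{\varepsilon}{4\eta\tau}},\qquad Z=\eta s\tau,\qquad \kappa=s\Big(1+\frac\tau{2T}\Big),$$
and let $Q'(z)=\min\{\lambda z,\kappa\}$ for $z\ge0$. Then $s/\lambda\le B/20$, so the initial distance is at most $B$. Since $2Q(Z)\le4sZ=\varepsilon$, we have $z_t=\eta st$ up to time $\tau$.

By (9), $\partial_zf^+\le\kappa-s$ everywhere. Whatever happens after time $\tau$, it follows that
$$\bar z_t\ge Z-\eta(\kappa-s)T=Z/2\qquad(\tau\le t\le T).$$
Both outputs therefore have $z\ge Z/4$. The function $Q(z)-sz$ has slope $\kappa-s$ beyond $\kappa/\lambda\le Z/50$. So the excess loss is at least $(\kappa-s)Z/5=\varepsilon\tau/(40T)$.

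**Removing the schedule** Append blocks $0,\dots,T-1$, each with $N^2$ coordinates. They start at zero and the loss ignores them. The new oracle acts as follows.

1. If all blocks are zero, it sets $t=0$ and draws a name $j$ uniformly from $\{1,\dots,N^2\}$. Otherwise, it reads $t-1$ as the index of the last nonzero block, and $j$ as the nonzero coordinate in that block.
2. If $t>D$, it sets $i$ to be the rank of $j$ in the support of block $0$.
3. In the original coordinates, it samples from the scheduled law for $t$, and for $i$ when $t>D$. In coordinate $j$ of block $t$, it returns $\pm\sigma/\sqrt2$ with a fresh fair sign.

Wherever these rules are undefined, it returns the exact gradient. This oracle satisfies Assumption 2.

With probability at least $1/2$, the $N$ names are distinct. Condition on such names. By (2), a client's block $t-1$ at time $t$ contains only its own contribution, and later blocks vanish. So the time and the name are read correctly. For $t>D$, block $0$ contains the averaged contribution, whose support is the set of all names. The ranks thus number the clients consistently, and the original coordinates have the law of the scheduled run.

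Excess loss is nonnegative, so the two events cost at most a factor $4$ in expectation. □

### A.3 Descent feeds the echo

**Proposition A.2.** *There is an absolute constant $C_0$ such that, if $\eta\le1/L$, $\eta LD\ge C_0$ and $T\ge\eta^2L^2D^3$, then $\mathcal E(\eta)\ge cLB^2D/(\ell^3T)$.*

*Proof.* Put $\lambda=L/8$, $a=\eta\lambda$ and $A=aD$. Fix a small absolute constant $\delta$, and take $C_0$ so large that $A\ge\delta^{-2}$. Constants in $O(\cdot)$ do not depend on $\delta$. For an integer $k\ge3$ and a small constant $c_1\le1$, both chosen below, set
$$t_1=kD,\qquad t_2=t_1+D,\qquad H^2=\frac{c_1B^2}{\eta^2D^2k^3}.$$
We identify $\mathbb R^2$ with $\mathbb C$. In this proof, $h_t$ is a complex number describing the centered gradients.

**Step 1: a growing spiral that becomes an echo** Let
$$\rho=\exp\frac{2\pi\mathrm i+\delta(1-\mathrm i)}D,\qquad h_t^\circ=H\rho^{\,t-t_1},\qquad \gamma=-\frac1\lambda-\eta\sum_{j=1}^D\rho^{-j}.$$
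The sum equals $(1-\rho^{-D})/(\rho-1)$. Moreover $1/\lambda\le\eta D\delta^2$ and $1/D\le\delta^2$. Therefore
$$\gamma=\frac{\eta D\delta}{2\pi}\big(1+\mathrm i+O(\delta)\big).$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1/2,\infty)$. Put $n_t=\chi((t-t_1)/D)\,\gamma h_t^\circ$. Let $h_t=h_t^\circ$ for $t\le t_1$, and define the later $h_t$ by
$$n_t+\frac{h_t}\lambda=-\eta\sum_{j=1}^Dh_{t-j}.\tag{10}$$
By the choice of $\gamma$, equation (10) holds for every integer $t$. Taking differences,
$$h_{t+1}=(1-a)h_t+ah_{t-D}-\lambda(n_{t+1}-n_t).\tag{11}$$
The sequence $h^\circ$ satisfies (11) with $\gamma h^\circ$ in place of $n$. So, writing $J=\gamma h^\circ-n$, for $t\le t_2+1$ we have
$$h_t-h_t^\circ=\lambda\sum_{j\ge0}(1-a)^j(J_{t-j}-J_{t-j-1}).$$
In this range, the first differences of $J$ are $O(\delta\eta H)$ and its second differences are $O(\delta\eta H/D)$. Hence
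$$h_t=h_t^\circ(1+O(\delta)),\qquad |h_{t+1}-h_t|\le CH/D\qquad(t\le t_2).\tag{12}$$
From time $t_2$ on, (11) is a convex combination. Together with the geometric growth of $h^\circ$, this gives, for all $t$,
$$|h_t|\le2H,\qquad |n_{t+1}-n_t|\le C\eta H,\qquad |n_t|\le\sum_u|n_{u+1}-n_u|\le C\eta DH.\tag{13}$$

If $n_t\ne0$ and $|t-u|\le D/20$, then by (12) the angle between $n_t$ and $h_u$ is at most $\pi/4+\pi/10+O(\delta)<\pi/2$. Thus
$$\langle h_u,n_t\rangle\ge0\qquad(|t-u|\le D/20).\tag{14}$$

Take $\omega$ from Lemma 2.1. The circle $He^{\mathrm i\omega(t-t_1)}$ is within $H/4$ of $h_t$ on $[t_1,t_2]$. It satisfies (11) with $n=0$, up to a residual of size $H|e^{\mathrm i\omega}-1||1+S|\le32H/(AD)$. By induction, its distance from $h_t$ is at most $H/4+32H(t-t_1)/(A^2D)$ for all $t\ge t_1$. Indeed, the term $ah_{t-D}$ lowers this bound by $32H/(AD)$, which absorbs the residual. Consequently,
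$$|h_t|\ge H/2\qquad(t_1\le t\le t_1+A^2D/128).\tag{15}$$

**Step 2: a convex loss with these gradients** Let $\alpha^1,\dots,\alpha^N$ be unit vectors in $\mathbb R^2$ with sum zero. Set
$$\mu=\frac1{\eta t_2}\le\frac\lambda2,\qquad x_t=\frac B2(1-\eta\mu)^t,\qquad W_t=-\sum_{j\ge t}\langle h_j,n_{j+1}-n_j\rangle.$$
For $0\le t\le T$, define points and gradients in $\mathbb R\times(\mathbb R^2\otimes\mathbb R^2)$, together with values:
$$p_t^i=\big((1-\tfrac\mu\lambda)x_t,\ \alpha^i\otimes n_t\big),\qquad G_t^i=(\mu x_t,\ \alpha^i\otimes h_t),\qquad \Phi_t=\tfrac\mu2(1-\tfrac\mu\lambda)x_t^2+W_t.$$
Add an index $t=\infty$ at which all these quantities are zero. We claim that $\Phi_t-\Phi_u-\langle G_u^j,p_t^i-p_u^j\rangle\ge0$ for all indices. This expression equals
$$\tfrac\mu2(1-\tfrac\mu\lambda)(x_t-x_u)^2+\big[W_t-W_u-\langle h_u,n_t-n_u\rangle\big]+(1-\langle\alpha^i,\alpha^j\rangle)\langle h_u,n_t\rangle.$$
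If $t,u\ge t_1+D/2$, the last two terms vanish. Otherwise, put $m=\min\{|t-u|,D\}$. Then $|x_t-x_u|\ge cBm/t_2$, so the first term is at least $cB^2m^2/(\eta k^3D^3)$.

- If $|t-u|\le D/20$, the third term is nonnegative by (14). Up to sign, the bracket is a sum of $m$ terms $\langle h_l-h_u,n_{l+1}-n_l\rangle$ with $l$ between $t$ and $u$. By (12) and (13), it is at least $-C\eta H^2m^2/D$.
- If $|t-u|>D/20$, then (13) bounds the last two terms in absolute value by $C\eta DH^2\le C\eta H^2m^2/D$.

The claim follows for small $c_1$. Now define
$$\Psi(p)=\max_{j,u}\big\{\Phi_u+\langle G_u^j,p-p_u^j\rangle\big\},\qquad f(w)=\min_p\big\{\Psi(p)+\tfrac\lambda2\|w-p\|^2\big\}.$$
The claim says that $\Psi(p_t^i)=\Phi_t$ and $G_t^i\in\partial\Psi(p_t^i)$. The Moreau envelope $f$ is convex and $\lambda$-smooth. It has minimum $f(0)=0$, and $\nabla f(p_t^i+G_t^i/\lambda)=G_t^i$. By (10), this reads
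$$\nabla f\Big(x_t,\ -\eta\sum_{j=1}^D\alpha^i\otimes h_{t-j}\Big)=G_t^i.\tag{16}$$

**Step 3: starting the spiral with tiny noise** Start at $w_0=(B/2,0)$. Prescribe the oracle outputs $\tilde G_t^i=(\mu x_t,0)$ for $t\le D$, and $\tilde G_t^i=G_t^i$ for $t>D$.

By (2), these outputs produce iterates $\tilde w_t^i$ equal to the points in (16) with the terms $t-j\le D$ omitted. For $t>2D$ nothing is omitted, so the prescribed outputs are exact gradients. For $t\le2D$, the discrepancy $\zeta_t^i=\tilde G_t^i-\nabla f(\tilde w_t^i)$ satisfies
$$\|\zeta_t^i\|\le(1+A)He^{-\delta(k-2)}.$$
It does not depend on $i$ when $t\le D$.

Let $q=1/(6ND)$. At times $t\le2D$, the oracle adds the noise $\zeta_t^i$ with probability $1-q$, and $-(1-q)\zeta_t^i/q$ otherwise. Later it adds no noise. This is a scheduled oracle, and with probability at least $1/2$ the run equals $\tilde w$.

Since $(1+A)H\le LB$ and $A\le D$, we can choose $k\le C\ell$ so that the variance is at most $\sigma^2/2$ and $\|\zeta_t^i\|\le H$.

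For $t\le t_1$ and small $c_1$, we have $\mu x_t\ge cB/(\eta kD)\ge2H$, so $\|\nabla f(\tilde w_t^i)\|\ge H$. Combining this with (15),
$$f(\tilde w_t^i)\ge\frac{\|\nabla f(\tilde w_t^i)\|^2}{2\lambda}\ge\varepsilon:=\frac{H^2}{8\lambda}\qquad\text{for }0\le t\le\tau:=\lfloor A^2D/128\rfloor.$$
Here $\tau\le T/2$, $\varepsilon\le\lambda B^2$, and $\eta L\tau\ge800$ for large $A$. Lemma 2.2(b) gives
$$\mathcal E(\eta)\ge\frac{cH^2A^2D}{\lambda T}\ge\frac{cLB^2D}{k^3T}.\qquad\square$$

### A.4 Noise feeds the echo

**Proposition A.3.** *There is an absolute constant $C_0$ such that, if $\eta\le1/L$, $\eta LD\ge C_0$ and $T\ge\eta^2L^2D^3$, then $\mathcal E(\eta)\ge c\min\{LB^2,\eta^3L^2D^2\sigma^2\}$.*

*Proof.* Fix a small absolute constant $\delta$, and put
$$\lambda=\frac{\delta^2L}{16},\qquad a=\eta\lambda,\qquad A=aD,\qquad m=\lceil\delta/a\rceil,\qquad r^2=\frac{\eta^2\sigma^2m}{4\pi^2}.$$
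Choose $C_0$ after $\delta$, so that $A$ is large. Then $1/\delta\le m\le2\delta D$, $\delta\le am\le2\delta$ and $T\ge A^2D$. In Steps 1 and 2, constants do not depend on $\delta$.

**Step 1: turning noise into a force** Consider the scalar loss
$$\phi(y)=\frac\lambda2y^2+\frac{\lambda r^2}2\big(1-\cos(y/r)\big),$$
with all clients starting at its minimizer $0$. It is convex and $2\lambda$-smooth.

Choose signs $\alpha^i=\pm1$ as balanced as possible, so that $\|P\alpha\|^2\ge1/2$. Take $\omega$ from Lemma 2.1. Choose a set $\mathcal K$ of nonnegative times that contains $0$, has period $D+1$, and has consecutive gaps in $[m,2m]$.

There is no noise outside $\mathcal K$. At $t\in\mathcal K$, choose $\xi_t^i$ so that $y_t^i-\eta\xi_t^i$ is the unbiased random rounding of $y_t^i$ to its two neighbors in the lattice $r(\alpha^i\omega t+2\pi\mathbb Z)$. The variance is at most $\pi^2r^2/\eta^2$. On this lattice, $\sin(y/r)=\alpha^i\sin\omega t$.

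With $u_t=v_t-Pv_{t-D}$, the update is
$$y_{t+1}=y_t-\eta\xi_t+\eta P\xi_{t-D}-\eta u_t.$$
The returning noise $P\xi_{t-D}$ can be nonzero only when $t+1\in\mathcal K$, that is, just before a new rounding. So, for consecutive $k,k'\in\mathcal K$ and $k<t<k'$,
$$y_t=(y_k-\eta\xi_k)-\eta\sum_{j=k}^{t-1}u_j.$$
Writing $p_t^i=\sin(y_t^i/r)$, we obtain
$$\|p_t-\alpha\sin\omega t\|\le2m\omega+\frac\eta r\sum_{j=k}^{t-1}\|u_j\|.$$
At times in $\mathcal K$ we use the trivial bound $2$ instead. By (6) with smoothness $2\lambda$, the average of $\mathbb E\|u_t\|$ over $t<T$ is at most $C(r/\eta)\sqrt{a/m}$. Therefore
$$\frac1T\sum_{t<T}\mathbb E\|p_t-\alpha\sin\omega t\|\le C\Big(\frac1m+\frac mD+\sqrt{am}\Big)\le C\sqrt\delta.\tag{17}$$

**Step 2: the resonant response** Let $\beta_t=\mathbb E\langle P\alpha,y_t\rangle$ and $\varphi_t=\mathbb E\langle P\alpha,p_t\rangle$, both zero at negative times. The noise has mean zero, so (3) gives
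$$\beta_t+a\sum_{j=1}^D\beta_{t-j}=-\frac{ar}2\sum_{j=1}^D\varphi_{t-j}.\tag{18}$$
Let $I\subset[0,T)$ be any interval of $n=\lceil T/8\rceil$ integers. Choose a tent function $\chi_t\in[0,1]$ supported on $I$ without its first $D$ points, with Lipschitz constant $C/T$ and $\sum_t\chi_t\ge cT$. Put
$$\psi_t=\chi_te^{-\mathrm i\omega t},\qquad \psi_t'=a\sum_{j=1}^D\psi_{t+j}.$$
Both vanish outside $I$, and $\psi_t'=S\psi_t+O(aD^2/T)=S\psi_t+O(1/A)$. Multiplying (18) by $\psi_t$ and summing gives
$$\sum_{t\in I}\beta_t(\psi_t+\psi_t')=-\frac r2\sum_{t\in I}\varphi_t\psi_t'.\tag{19}$$
By Lemma 2.1, the left side has modulus at most $(C/A)\sum_{t\in I}|\beta_t|$. For the right side, (17) gives
$$\sum_t\varphi_t\psi_t=\frac{\|P\alpha\|^2}{2\mathrm i}\sum_t\chi_t(1-e^{-2\mathrm i\omega t})+O(\sqrt\delta\,T).$$
Summation by parts bounds $|\sum_t\chi_te^{-2\mathrm i\omega t}|$ by $CD\le CT/A^2$. Since $|S|=1$ and $|\varphi_t|\le1$, the right side of (19) has modulus at least $crT$ for small $\delta$ and large $A$. By Cauchy–Schwarz,
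$$\frac1n\sum_{t\in I}\mathbb E\|y_t\|^2\ge\frac1n\sum_{t\in I}\beta_t^2\ge cA^2r^2.\tag{20}$$

**Step 3: all clients at all late times** Take independent copies of the scalar process. Use every starting time in $\{D+1,\dots,D+n\}$ and every cyclic renumbering of the clients, with the same number of copies for each combination. A copy has no noise before its starting time, so it rests at $0$ until then.

If there are $d$ copies in total, set $f(w)=\frac1d\sum_{l=1}^d\phi(\sqrt d\,w_l)$ and divide each copy's noise by $\sqrt d$. Then $\sqrt d\,w_l$ follows copy $l$. The loss is $(L/8)$-smooth and the oracle is scheduled.

At any time, at most a fraction $2/m$ of the copies are being rounded. The variance is thus at most $2\pi^2r^2/(m\eta^2)=\sigma^2/2$.

For $T/4\le t\le T$, the ages of the copies fill an interval $I$ as in Step 2. Since $\phi(y)\ge\lambda y^2/2$, the cyclic renumberings and (20) give, for every client,
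$$\mathbb Ef(w_t^i)\ge c\lambda A^2r^2\ge c\,\eta^3L^2D^2\sigma^2.$$
There are finitely many pairs $(i,t)$, and each scalar process is bounded up to time $T$. By the law of large numbers, for large $d$ all these losses exceed half this bound simultaneously, with probability at least $1/2$. Lemma 2.2(a) completes the proof. □

### A.5 Completing the lower bound

*Proof of Theorem 2.3(ii).* It suffices to prove each term separately, capped at $LB^2$. All the arguments, including Lemma 2.2, apply to both $\hat w_T$ and $\bar w_T$. Let $C_0\ge2$ be large enough for both propositions.

**The term $B^2/(\eta T)$** Take $f(w)=\mu w^2/2$ with $\mu=\min\{L,1/(2\eta T)\}$, $w_0=B$ and no noise. All iterates up to time $T$ are at least $B/2$, so the error is at least $\mu B^2/8$. If $\eta LT<800C_0$, this is already at least $cLB^2$. Assume from now on that $\eta LT\ge800C_0$.

**The terms $\eta\sigma^2/N$ and $\eta^2LD\sigma^2$** Run DGA from $0$ on $\lambda y^2/2$, with $\lambda=L/(4C_0)$ and independent fair noise $\pm\sigma/2$. Put $a=\eta\lambda$. By symmetry, $\mathbb E(y_t^i)^2=\mathbb E\bar y_t^2+\mathbb E\|e_t\|^2$. For $t\ge T/4$ we have $at\ge50$, so
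$$\mathbb E\bar y_t^2=\frac{\eta^2\sigma^2}{4N}\sum_{j<t}(1-a)^{2j}\ge\frac{c\eta\sigma^2}{\lambda N}.$$
If $\eta LD\le C_0$, then $aD\le1/4$ and $t\ge D$. Put $r_0=\eta\sigma\sqrt D/2$. By (3) and induction, the root mean square of $e_u$ is at most $4r_0/3$ for all $u$. Using (3) again, that of $e_t$ is at least $r_0/\sqrt2-r_0/3$.

Now take many independent rescaled copies, as in Step 3 of Proposition A.3, and apply Lemma 2.2(a). This gives the term $\eta\sigma^2/N$ in all cases, and the term $\eta^2LD\sigma^2$ when $\eta LD\le C_0$.

**The remaining terms** If $\eta LD\le C_0$, then $LB^2D/T$ and $\eta^3L^2D^2\sigma^2$ are at most $C_0$ times terms already obtained. If $\eta LD>C_0$, Propositions A.2 and A.3 supply the required bounds, and $\eta^3L^2D^2\sigma^2$ dominates $\eta^2LD\sigma^2$. □

*Proof of Corollary 2.3.1.* For the upper bound, use Theorem 2.3(i) with
$$\eta=\min\Big\{\frac1{2LD},\ \frac{B\sqrt N}{\sigma\sqrt T},\ \Big(\frac{B^2}{L\sigma^2DT}\Big)^{1/3}\Big\}.$$
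For the lower bound, $T\ge D^3$ makes Theorem 2.3(ii) applicable to every $\eta\le1/L$. The arithmetic–geometric mean inequality gives $B^2/(\eta T)+\eta\sigma^2/N+\eta^2LD\sigma^2\ge c\mathcal R$. □
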